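# When Can the Best Locally Connected Neural Network Be Matched in Polynomial Time? A Sharp Entanglement Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Entanglement is known to govern which data tensors a certain polynomial neural network can represent. We show that it also governs the computational cost of learning, for locally connected networks with arbitrary non-linearities and under the actual classification error. For every distribution over sequences of length $N$ and arbitrary labels, we give a learner whose error exceeds that of the best network passing $b$ bits across each cut by at most $\tau(k)/2+\epsilon$. Here $\tau(k)$ is the mass of instances carrying more than $k$ nats of dependence across some cut. The running time is polynomial in $N$, $2^b$, $e^k$, $1/\epsilon$ and the alphabet size. The learner uses an autoregressive model of the inputs, and labeled examples that come in groups sharing a prefix. The constant $1/2$ and the exponential dependence on $k$ are optimal. Assuming hardness of noisy parity, an entanglement bound guarantees polynomial-time learning *if and only if* it is $O(\log N)$, whereas even a constant bound on Shannon mutual information does not.

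## 1 Introduction

Which properties of a data distribution make it suitable for deep learning? For locally connected networks, Alexander, De La Vega, Razin and Cohen [1] proposed low entanglement as an answer. They related the entanglement of a tensor built from the data to the ability of a tree tensor network to fit it.

Their analysis leaves the learning problem open in three respects. It covers one architecture, with polynomial non-linearity. It restricts the weights so that the hinge loss is linear, and therefore does not control classification error. Finally, it concerns the existence of a good network rather than the cost of finding one. The last gap is substantial, since even networks of width two express targets that are hard to learn [15].

We address all three. Let $p$ be any distribution on $\Sigma^N$, and let the labels be arbitrary. We construct a classifier $H$ satisfying, in expectation,
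$$
\mathrm{err}(H)\;\le\;\min_{g}\,\mathrm{err}(g)+\tfrac12\,\tau_p(k)+\epsilon
\qquad\text{in time }\mathrm{poly}(N,|\Sigma|,B,e^k,1/\epsilon).
$$
The minimum is over *$B$-local* classifiers. For polynomial $B$ these include recurrent networks with polynomially many states, narrow convolutional and local attention networks, decision trees and halfspaces. The quantity $\tau_p(k)$ depends only on the unlabeled inputs. It is negligible at $k=O(\log N)$ whenever the whitened probability tensor has logarithmic entanglement entropy, and also for Gibbs distributions with inverse-square interactions.

Matching lower bounds give this formula a simple reading. In polynomial time one can be optimal on the weakly entangled part of any distribution. On the rest, in the worst case, one cannot beat a coin flip.

The main difficulty is dependence between features. The usual way to fit a tensor network is to sweep over the cuts and project onto a small subspace at each one. Under a dependent distribution such projections need not be contractions, and a constant loss per cut compounds exponentially. We replace them by ridge regressions that are solved afresh for every prefix. These are contractions under every distribution. Low entanglement is needed only to find the regressors.

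Section 2 discusses earlier work and Section 3 gives definitions. Section 4 presents the sweep. Section 5 derives the learning guarantee and the lower bounds. Section 6 treats inexact models of the inputs, and Section 7 concludes. Full proofs are in Appendix A.

## 2 Related Work

Besides [1], the suitability of data to local architectures has been examined through Shannon mutual information [8]. Sharan et al. [23] showed that bounded mutual information permits next-token prediction from a short window, on average over time. Theorem 3 shows that it does not permit efficient agnostic classification.

Agnostic learning with queries originates in the Fourier search of [17, 20]. Under the uniform distribution it is polynomial for decision trees [18], and for DNFs at inverse-polylogarithmic excess error [16]. For Gaussian halfspaces, [10] obtain time $\mathrm{poly}(N)2^{\mathrm{poly}(1/\epsilon)}$. Results for dependent inputs treat particular families, such as symmetric distributions, where [12] learn decision trees from independent examples in quasi-polynomial time, or distributions described by shallow decision trees [5]. Without distributional assumptions, queries do not help agnostic learners [11]. We know of no earlier polynomial-time agnostic learner, even for parities or decision trees, whose only assumption on the inputs is bounded dependence across cuts.

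Sweeping over cuts is the basis of matrix product state tomography [9], which has agnostic [3], general-graph [6] and proper agnostic [7] versions. Those algorithms work in a Hilbert space that factors across every cut. For product inputs our sweep is a classical analogue of theirs. For dependent inputs, $L^2(p)$ does not factor in this way. Liu and Moitra [22] learn low-rank distributions from conditional samples. In our setting neither the inputs nor the labels need have low rank.

We borrow several ideas. Weighting suffixes against a mixture of conditional distributions, and solving a convex problem at each step of inference, both appear in [22]. Adding up losses in correlation with a fixed competitor appears in [3, 16]. Our dictionaries grow by an energy increment, as in weak regularity [14]. Our outer loop is the Frank–Wolfe method [13], used as an agnostic booster (cf. [19]). Our lower bound makes queries useless, in the spirit of [2, 11].

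## 3 Preliminaries

**Notation.** Let $p$ be a distribution on $\Sigma^N$, with $\Sigma$ finite. *Cut* $t\in\{0,\dots,N\}$ splits $x$ into a prefix $a=x_{\le t}$ and a suffix $z=x_{>t}$. We write $\mathbb E$ for expectation over the data, $\mathbb E_t=\mathbb E[\,\cdot\mid x_{\le t}]$, and $\mathbf E$ for expectation over the learner's samples and coins. We condition only on prefixes of positive probability. Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ is the Euclidean inner product.

### 3.1 Learning Model

The label $y$ has an arbitrary conditional law given $x$. For $y\in\{\pm1\}$, let $\mathrm{err}(g)=\Pr[g(x)\ne y]$. The learner has two resources.

* A **model of the inputs**, which returns the next-token probabilities of $p$ after any prefix. It is available during training and prediction.
* **Grouped examples**, available during training only. A group at cut $t$ consists of a prefix $a\sim p$ and several independent continuations from $p(\cdot\mid a)$, each with its label.

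Every labeled instance is thus distributed as $p$, and all groups can be drawn before any label is seen. Membership queries can simulate groups. Some departure from independent examples is necessary, since for uniform $p$ the problem contains learning parity with noise. We count real arithmetic operations and treat spectral decomposition as a polynomial-time primitive.

### 3.2 Locally Connected Predictors

We measure locality by the nuclear norm of communication complexity (see [21]).

**Definition 1.** A function $g:\Sigma^N\to\mathbb R$ is *$B$-local* if for every cut it can be written, on the support of $p$, as
$$
g(a,z)=\sum_i c_i\,u_i(a)\,v_i(z),\qquad |u_i|,|v_i|\le1,\quad \sum_i|c_i|\le B .
$$
We denote this class by $\mathcal G_B$.

**Proposition 1.**

1. Suppose that at every cut, two parties holding $a$ and $z$ can exchange at most $b$ bits, after which a designated party knows $g(x)\in[-1,1]$. Then $g\in\mathcal G_{2^b}$. A recurrent network with $R$ states and outputs in $[-1,1]$ lies in $\mathcal G_R$.
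2. If $|g|\le C$ on $\Sigma^N$ and the matrix $g(a,z)$ has rank at most $R$ at every cut, then $g\in\mathcal G_{CR}$.
3. Decision trees with $s$ leaves and outputs $\pm1$ lie in $\mathcal G_s$. Halfspaces $\mathrm{sign}(\sum_i\omega_i(x_i))$ with arbitrary real weights lie in $\mathcal G_B$ for $B=O(N\log|\Sigma|)$.

*Proof sketch (proof in Appendix A.2).* Decompose $g$ by transcripts, by a basis of rows, by leaves, and by the binary digits of partial sums, respectively. ∎

Item 1 allows arbitrary position-dependent non-linearities, overlapping windows and skip connections. A one-dimensional convolutional or local attention network of depth $O(\log N)$, with bounded windows, channels and precision, has $b=O(\log N)$.

Item 2 covers tensor trains of polynomial width. It also covers the width-$R$ network of [1] with weight norm at most $C$. A prefix is a union of at most $\log_2N$ of its canonical blocks, so $B=CN^{\log_2R}$ suffices.

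### 3.3 Entanglement of a Distribution

**Definition 2.** The *entanglement tail* of $p$ is
$$
\tau_p(k):=\min_{\alpha_t,\nu_t}\ \Pr_{x\sim p}\Big[\,p(x)>e^k\,\alpha_t(x_{\le t})\,\nu_t(x_{>t})\ \text{ for some }0<t<N\Big],
$$
where $\alpha_t$ and $\nu_t$ range over distributions on prefixes and suffixes.

This is a version of smooth max-information (cf. [4]), taken over all cuts at once. To relate it to the entanglement used in [1], let $\sigma_i$ be the singular values of the whitened matrix $p(a,z)/\sqrt{p(a)p(z)}$. Let $\mathrm{QE}(p)$ be the entropy of the distribution $(\sigma_i^2/\sum_j\sigma_j^2)_i$, maximized over cuts.

**Proposition 2.** Let $\epsilon\in(0,1)$.

1. $\tau_p\big(\mathrm{QE}(p)+\ln(N/\epsilon)\big)\le\epsilon$.
2. If $p(a,z)$ has rank at most $R$ at every cut, as for a hidden Markov model with $R$ states, then $\mathrm{QE}(p)\le\ln R$. If the support of $p$ has size at most $R$, then also $\tau_p(\ln R)=0$.
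3. If at every cut $p(a,z)\propto e^{U(a)+V(z)+W(a,z)}$ with $|W|\le J$, then $\tau_p(2J)=0$.
4. If $\mathrm{TV}(p,q)\le\delta$, then $\tau_q(k+\ln(1/\epsilon))\le\tau_p(k)+\delta+\epsilon$.

*Proof sketch (proof in Appendix A.2).* For item 1, the mean of $p(a,z)/(p(a)p(z))$ equals $\sum_i\sigma_i^2$, which is at most $e^{\mathrm{QE}(p)}$. The other items follow from the definitions. ∎

Item 3 includes distributions of exponential rank. It gives $k=O(\log N)$ for Ising chains with couplings $O(|i-j|^{-2})$, at any fixed temperature.

## 4 Low Entanglement Suffices for Correlating With the Labels

We first restrict attention to a region where suffixes are covered by a few stored prefixes (Section 4.1). On that region we match the correlation of every $1$-local function with a given target (Section 4.2).

### 4.1 Masking the Highly Entangled Instances

For each $t<N$, draw $n$ independent prefixes $a_{t,1},\dots,a_{t,n}\sim p$ of length $t$. Define
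$$
\kappa_t(z):=\sum_{j=1}^n p(z\mid a_{t,j}),\qquad
\chi(x):=\mathbf 1\big[\,p(x)>0\ \text{ and }\ p(x_{>t}\mid x_{\le t})\le\kappa_t(x_{>t})\ \text{ for all }t<N\,\big].
$$
We call $\chi$ a *mask of size $n$*. It requires no labels.

**Lemma 1.** If $n\ge4N^2e^k/\epsilon^2$, then $\mathbf E\,\Pr_x[\chi(x)=0]\le\tau_p(k)+\epsilon$.

*Proof sketch (proof in Appendix A.3).* If the test fails at $(a,z)$, then $a$ assigns $z$ strictly higher probability than each of $n$ independent prefixes. For fixed $z$ this has probability at most $1/(n+1)$. ∎

### 4.2 A Sweep With Prefix-Dependent Regressions

**Theorem 1.** Fix a mask $\chi$ of size $n$, a function $\psi(x,y)\in[-1,1]$ and $\zeta\in(0,1)$. Let $f(x):=\chi(x)\,\mathbb E[\psi(x,y)\mid x]$. Algorithm 1 uses $\mathrm{poly}(N,|\Sigma|,n,1/\zeta)$ time and evaluations of $\psi$. Its output $\varphi$ always satisfies $\mathbb E\varphi^2\le1$, and
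$$
\mathbf E\,\mathbb E[f\varphi]\ \ge\ \mathbb E[fg]-\zeta\qquad\text{for every }g\in\mathcal G_1 .
$$
Moreover, $\varphi$ can be evaluated in polynomial time without access to $\psi$ or to labels.

The algorithm builds a *dictionary* $w_t:\Sigma^{N-t}\to[-1,1]^d$ of suffix functions for each $t<N$. Put $w_N:=1$ and $G_N:=0$, and for $t<N$ let
$$
G_t:=\mathbb E_t[\chi\,w_tw_t^\top],\qquad C_t:=\mathbb E_{t+1}[\chi\,w_{t+1}w_t^\top].
$$
Whitening each dictionary given the prefix, define
$$
e_t:=\chi\,(I+G_t)^{-1/2}w_t,\qquad
M_t^\circ:=\mathbb E_{t+1}[e_{t+1}e_t^\top]=(I+G_{t+1})^{-1/2}\,C_t\,(I+G_t)^{-1/2}.
\tag{1}
$$
For a matrix-valued function $M$ of $x_{\le t+1}$ and a prefix $a=x_{\le t}$, let $\|M\|_a^2:=\max_{|c|=1}\mathbb E_t|Mc|^2$. This can be computed exactly from the next-token probabilities.

The algorithm approximates $M_t^\circ$ by a matrix function $M_t$. These matrices define
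$$
\beta_N:=f,\qquad \beta_t:=\mathbb E_t[M_t^\top\beta_{t+1}],\qquad f_t:=\langle\beta_t,e_t\rangle .
\tag{2}
$$
Note that $f_N=f$, and that $f_{t+1}$ is determined before $w_t$ is built.

For a candidate dictionary $w$ at cut $t$, consider ridge regression with coefficients depending on the prefix:
$$
J(w):=\min_{c(\cdot)}\ \mathbb E\Big[\big(f_{t+1}-\chi\,\langle c(a),w(z)\rangle\big)^2+|c(a)|^2\Big].
\tag{3}
$$
Its *residual* is $r:=f_{t+1}-\chi\langle c,w\rangle$ at the minimizer $c$.

**Algorithm 1.** Set $\gamma=\zeta/(2N)$, $m=\lceil36n/\gamma^4\rceil$, $T=\lceil18m/\gamma^4\rceil$ and $d=mT$. For $t=N-1,\dots,0$:

1. Start with the empty dictionary, and choose a number of rounds uniformly from $\{0,\dots,T-1\}$.
2. In each round, take $m$ fresh groups at cut $t$, with prefixes $a_1,\dots,a_m$. Form estimates $\hat r(a_j,\cdot)$ of the current residual, and append the $m$ functions
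$$
w'_j(z):=\frac{\hat r(a_j,z)\,p(z\mid a_j)}{\sum_{l=1}^m|\hat r(a_l,z)|\,p(z\mid a_l)}\qquad(0/0:=0).
$$
3. Pad the dictionary with zeros to obtain $w_t$. Form $\hat M_t$ by using sample averages for $G_t,G_{t+1},C_t$ in (1), and set $M_t:=\hat M_t/\max\{1,\|\hat M_t\|_a\}$.

Finally, let $\theta$ be a normalized estimate of $\beta_0$, and return
$$
\varphi(x):=M_{N-1}(x_{\le N})\cdots M_1(x_{\le2})\,M_0(x_1)\,\theta .
$$

The estimators are specified in Appendix A.4. The output is a linear recurrent network with input-dependent transitions.

*Proof sketch of Theorem 1 (proof in Appendix A.4).* Each transition is a contraction on average over the next token, so neither norms nor estimation errors compound. If the residual correlates with some product $u(a)v(z)$, a round of step 2 lowers $J$ by an amount that does not depend on the size of the previous dictionary. Hence dictionary sizes do not compound either. In the end $f_{t+1}-f_t$ is nearly uncorrelated with every $1$-local $g$. Summing over $t$ gives $\mathbb E[fg]\approx\mathbb E[f_0g]\le|\beta_0|\approx\mathbb E[f\varphi]$. ∎

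## 5 Logarithmic Entanglement Is the Threshold for Efficient Learning

### 5.1 A Guarantee for Every Distribution

**Theorem 2.** Let $k\ge0$, $B\ge1$ and $\epsilon\in(0,1)$. Let $\ell(s,y)$ be an efficiently computable loss, convex and $1$-Lipschitz in $s$. For every $p$ and every label law, there is a single learner, with training and prediction time $\mathrm{poly}(N,|\Sigma|,B,e^k,1/\epsilon)$, that outputs a mask $\chi$ and a predictor $h$ such that:

1. $\mathbf E\,\Pr[\chi=0]\le\tau_p(k)+\epsilon$.
2. Conditioned on any outcome of the mask, every $g\in\mathcal G_B$ satisfies
$$\mathbf E\,\mathbb E[\chi\,\ell(h(x),y)]\le\mathbb E[\chi\,\ell(g(x),y)]+\epsilon .$$

For labels in $\{\pm1\}$, it yields a classifier $H$ such that every $\{\pm1\}$-valued $g\in\mathcal G_B$ satisfies
$$
\mathbf E\,\mathrm{err}(H)\ \le\ \mathrm{err}(g)+\tfrac12\,\tau_p(k)+\epsilon .
\tag{4}
$$

*Proof sketch (proof in Appendix A.5).* Use Theorem 1 as the linear optimization step of the Frank–Wolfe method. For (4), take the hinge loss, round at a random threshold, and guess outside the mask. ∎

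The learner accesses $p$ only through the resources of Section 3.1. Since $\Pr[\chi=0]$ can be estimated from unlabeled samples, suitability can be certified before any label is collected. If the Bayes classifier is $B$-local, then (4) compares $H$ with the Bayes risk. Repetition and validation turn (4) into a high-probability bound.

### 5.2 Matching Lower Bounds

The *LPN assumption* with noise rate $\eta\in(0,1/2)$ concerns polynomially many pairs $(A_s,b_s)$. Here the $A_s\in\mathbb F_2^{n}$ are uniform, and $b_s=\langle A_s,\omega\rangle+\mathrm{Bernoulli}(\eta)$ modulo $2$ for a uniform secret $\omega$. It asserts that polynomial-size circuits distinguish such pairs from uniform ones with advantage $o(1)$.

**Theorem 3.** Fix a rational $\tau\in(0,1]$ and let $\Sigma=\{0,1\}$. The following hold even for learners that know $p$ and choose their label queries adaptively.

1. For every integer $K\le N/2$ there is a $p$, with support size at most $2^K$ and $\tau_p(0)\le\tau$, under which every labeling is $1$-local. Any learner that sees at most $Q$ labels has expected error at least $\frac\tau2(1-Q2^{-K})$ on some labeling.
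2. Assume LPN with rate $\eta$. Consider a learner that trains and predicts in polynomial time and sees at most $N^c$ labels, for a fixed $c\in\mathbb N$. For all large $N$ there is a labeled distribution on which its expected error exceeds that of a two-state recurrent network by at least $\tau(\frac12-\eta)-o(1)$. This distribution has support size at most $N^{c+2}$, satisfies $\tau_p(0)\le\tau$, and has Shannon mutual information at most $2$ across every cut.

*Proof sketch (proof in Appendix A.6).* For item 1, use strings that contain two copies of a random word. For item 2, support $p$ on a table of LPN samples, so that a query reveals no more than a random example does. ∎

Item 1 shows unconditionally that neither the coefficient $1/2$ in (4) nor the cost $e^{\Omega(k)}$ can be improved. Item 2 shows that the obstruction persists against the smallest recurrent networks.

**Corollary 1.** Assume LPN with some rate $\eta<1/2$, and let $k(N)\ge0$. The following are equivalent:

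1. $k(N)=O(\log N)$.
2. One learner attains expected excess error $\epsilon$ over the classifiers in $\mathcal G_B$, in time $\mathrm{poly}(N,|\Sigma|,B,1/\epsilon)$, for all labels and all $p$ with $\tau_p(k(N))=0$.
3. The same holds for all $p$ with $\mathrm{QE}(p)\le k(N)$.

*Proof.* Item 1 implies the others by Theorem 2 and Proposition 2. Conversely, fix $B=2$ and $\epsilon<\frac12-\eta$, so that the learner takes time at most $N^c$ on binary inputs. If $k(N)/\ln N$ is unbounded, then $k(N)\ge(c+2)\ln N$ infinitely often. For those $N$, the distribution of Theorem 3(2) with $\tau=1$ satisfies both entanglement bounds by Proposition 2(2), and it defeats the learner. ∎

## 6 Learning Without an Exact Model of the Inputs

An error in the input model costs only a constant multiple of that error, independently of $N$ and $B$.

**Corollary 2.** Suppose the learner has a model of $q$, where $\mathrm{TV}(p,q)\le\delta$, and can obtain labels for groups drawn from $q$. Within the time bound of Theorem 2 it finds $H$ with
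$$
\mathbf E\,\mathrm{err}_p(H)\le\mathrm{err}_p(g)+\tfrac12\tau_p(k)+\tfrac52\delta+2\epsilon
$$
for every classifier $g$ that is $B$-local on all of $\Sigma^N$.

*Proof.* Apply (4) to $q$ with parameter $k+\ln(1/\epsilon)$, and use Proposition 2(4). Passing from $q$ to $p$ changes $\mathrm{err}(H)-\mathrm{err}(g)$ by at most $2\delta$. ∎

For low-rank inputs the model can itself be learned. Suppose $p$ has rank at most $R$ at every cut and continuations of chosen prefixes can be sampled. Liu and Moitra [22] find a distribution $q$ with $\mathrm{TV}(p,q)\le\epsilon$, with probability $1-\epsilon$, in time $\mathrm{poly}(N,|\Sigma|,R,1/\epsilon)$. Their sampler computes the next-token probabilities of $q$ in polynomial time.

With Proposition 2 and Corollary 2, it follows that all classifiers in Proposition 1 are agnostically learnable under any *unknown* hidden Markov model. The learner uses conditional samples and label queries, takes time $\mathrm{poly}(N,|\Sigma|,R,B,1/\epsilon)$, and outputs a classifier that needs no oracle.

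## 7 Conclusion

### 7.1 Summary

Given an input model and grouped examples, the best $B$-local predictor can be matched on the part of any distribution whose entanglement is at most $k$, at a cost polynomial in $B$ and $e^k$. In the worst case, both this cost and the error incurred on the remaining part are unavoidable.

### 7.2 Limitations and Future Work

**Necessity.** The lower bounds concern the worst distribution with a given entanglement. A particular highly entangled distribution may still be easy.

**Architecture.** The learner is improper, it is not gradient descent on a standard network, and its polynomial has high degree. For balanced tree tensor networks, the bound is polynomial at constant width and quasi-polynomial at polynomial width.

**Access to the inputs.** Beyond low-rank distributions, the predictor consults the input model. We do not know whether this can be avoided in polynomial time.

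### 7.3 Outlook

The mask is computed from likelihoods that autoregressive models already provide. Measuring its mass on text and audio would show how much natural data lies on the tractable side of the threshold.

## Appendix A: Deferred Proofs

### A.1 Useful Lemmas

**Lemma 2.** For positive semidefinite $G,G'$,
$$
\|(I+G)^{-1}-(I+G')^{-1}\|\le\|G-G'\|,\qquad
\|(I+G)^{-1/2}-(I+G')^{-1/2}\|\le\tfrac12\|G-G'\| .
$$

*Proof.* The first bound follows from $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$. For the second, apply this identity inside $X^{-1/2}=\frac1\pi\int_0^\infty s^{-1/2}(X+sI)^{-1}ds$, and use $\int_0^\infty s^{-1/2}(1+s)^{-2}ds=\pi/2$. ∎

**Lemma 3.** Fix a mask of size $n$ and a cut $t<N$. Suppose $F$ vanishes where $\chi=0$ and $\mathbb EF^2\le1$. For independent prefixes $a_1,\dots,a_m\sim p$,
$$
\mathbf E\sum_z\Big|\frac1m\sum_{j}F(a_j,z)\,p(z\mid a_j)-\sum_a p(a,z)F(a,z)\Big|\le\sqrt{n/m}.
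$$

*Proof.* For each $z$ the average is unbiased. Since $p(z\mid a)\le\kappa_t(z)$ wherever $F\ne0$, its variance is at most
$$
\frac1m\sum_ap(a)\,p(z\mid a)^2F(a,z)^2\le\frac{\kappa_t(z)}m\sum_ap(a,z)F(a,z)^2 .
$$
Take square roots and sum over $z$, using Cauchy–Schwarz and $\sum_z\kappa_t(z)=n$. ∎

### A.2 Proofs of Propositions 1 and 2

*Proposition 1.* (1) The inputs producing a given transcript form a product set, on which the output depends on one side only. Each of the at most $2^b$ transcripts therefore contributes one term. For a recurrent network, sum over the state at time $t$.

(2) Choose rows $g(a_i,\cdot)$ that form a basis of the row space and have maximal volume. By Cramer's rule, $g(a,z)=\sum_{i}u_i(a)\,g(a_i,z)$ with $|u_i|\le1$.

(3) The indicator of a leaf is a product across every cut. For a halfspace, replace the prefix sums and the negated suffix sums by their ranks in a common sorted list of distinct values. These ranks are integers $i(a),j(z)$ of $O(N\log|\Sigma|)$ bits, and the halfspace compares them. Now
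$$
\mathbf 1[i>j]=\sum_l\mathbf 1[\text{the first }l-1\text{ bits agree}]\,\mathbf 1[i_l=1]\,\mathbf 1[j_l=0].
$$
Each summand has a representation of total weight one, because $\mathbf 1[i'=j']$ is the average of $\varsigma(i')\varsigma(j')$ over all sign functions $\varsigma$. ∎

*Proposition 2.* (1) By Cauchy–Schwarz under $p$, the whitened matrix has operator norm at most $1$. Each normalized squared singular value is thus at most $1/\sum_j\sigma_j^2$. Hence
$$
e^{\mathrm{QE}(p)}\ge\sum_j\sigma_j^2=\mathbb E\,\frac{p(a,z)}{p(a)p(z)} .
$$
Take $\alpha_t,\nu_t$ to be the marginals, and apply Markov's inequality and a union bound.

(2) Whitening preserves rank, and a distribution on $R$ points has entropy at most $\ln R$. For the second claim, let $\alpha_t$ be the prefix marginal and let $\nu_t$ be uniform on the possible suffixes.

(3) Take $\alpha_t\propto e^U$ and $\nu_t\propto e^V$. Then $p\le e^{2J}\alpha_t\nu_t$ everywhere.

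(4) Let $E$ be the union of the event defining $\tau_p(k)$ and $\{q>p/\epsilon\}$. Then $p(E)\le\tau_p(k)+\epsilon$, so $q(E)\le\tau_p(k)+\epsilon+\delta$. Outside $E$ we have $q\le(e^k/\epsilon)\,\alpha_t\nu_t$ at every cut. ∎

### A.3 Proof of Lemma 1

Take optimal $\alpha_t,\nu_t$ in Definition 2. Let $\Omega$ be the set on which $p\le e^k\alpha_t\nu_t$ at every cut, so $p(\Omega)=1-\tau_p(k)$. The mask's test at $t=0$ always passes. Fix $0<t<N$ and put $\lambda=2N/\epsilon$.

The prefixes with $\alpha_t(a)>\lambda p(a)$ have total probability at most $1/\lambda$. For any other prefix, $(a,z)\in\Omega$ implies $p(z\mid a)\le\lambda e^k\nu_t(z)$.

Fix $z$, and draw $a\sim p$ independently of the stored prefixes. If $p(z\mid a)>\kappa_t(z)$, then $p(z\mid a)$ is the strict maximum of $n+1$ i.i.d. variables. This has probability at most $1/(n+1)$.

The expected mass of the points of $\Omega$ that fail test $t$ is therefore at most
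$$
\frac1\lambda+\sum_z\frac{\lambda e^k\nu_t(z)}{n+1}\le\frac\epsilon N .
$$
Summing over $t$ completes the proof. ∎

### A.4 Proof of Theorem 1

Each group has $L$ continuations. Put
$$
\Delta:=d\sqrt{|\Sigma|/L},\qquad \xi:=6d^{3/2}\Delta,
$$
and let $L$ be the least integer for which $\xi\le\gamma^2/6$. All of $m,T,d,L$ are polynomial in $N,|\Sigma|,n,1/\zeta$.

**Step 1: Contraction.** For $t<N$ we have $\mathbb E_t[e_te_t^\top]=G_t(I+G_t)^{-1}\preceq I$. The bound also holds for $e_N=\chi$. For a vector $c$ depending only on $x_{\le t}$, Cauchy–Schwarz gives
$$
|M_t^\circ c|=\max_{|c'|=1}\mathbb E_{t+1}\big[\langle c',e_{t+1}\rangle\langle c,e_t\rangle\big]\le\big(\mathbb E_{t+1}\langle c,e_t\rangle^2\big)^{1/2}.
$$
Squaring and applying $\mathbb E_t$ shows that $\|M_t^\circ\|_a\le1$.

By construction $\|M_t\|_a\le1$. Iterating,
$$
\mathbb E_t\,|M_{N-1}\cdots M_t\,c|^2\le|c|^2 .
\tag{5}
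$$
In particular $\mathbb E\varphi^2\le1$.

For any $M$ and $\beta$ depending on $x_{\le t+1}$, Cauchy–Schwarz also gives
$$
|\mathbb E_t[M^\top\beta]|\le\|M\|_a\,(\mathbb E_t|\beta|^2)^{1/2}.
\tag{6}
$$
By backward induction, $|\beta_t|\le1$ pointwise, and so $\mathbb E_tf_t^2\le|\beta_t|^2\le1$.

Define $Y_t:=M_t^\top\cdots M_{N-1}^\top\,\chi(x)\psi(x,y)$, with $Y_N=\chi\psi$. By (2), and by (5) applied to the standard basis vectors,
$$
\mathbb E_tY_t=\beta_t,\qquad \mathbb E_t|Y_t|^2\le d .
\tag{7}
$$

**Step 2: Estimating the transitions.** Once $w_t$ is fixed, draw and store $L$ independent uniform seeds in $[0,1]^N$. For any prefix, the input model turns these seeds into $L$ independent continuations. Let $\hat G_t,\hat G_{t+1},\hat C_t$ be the resulting sample averages, with $\hat G_N=0$. Given the seeds, they are deterministic functions of the prefix.

For each fixed prefix, each estimate has root mean square Frobenius error at most $d/\sqrt L\le\Delta$. The matrices $\hat G$ are positive semidefinite, and $\|C_t\|,\|\hat C_t\|\le d$. By Lemma 2,
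$$
\|\hat M_t-M_t^\circ\|\le\tfrac d2\|\hat G_{t+1}-G_{t+1}\|+\|\hat C_t-C_t\|+\tfrac d2\|\hat G_t-G_t\| .
$$
The right side has root mean square at most $2d\Delta$.

Since $\|M_t^\circ\|_a\le1$, the rescaling moves $\hat M_t$ by $(\|\hat M_t\|_a-1)_+\le\|\hat M_t-M_t^\circ\|_a$. Using $\|M\|_a^2\le\mathbb E_t\|M\|^2$, we obtain for every $a$
$$
\mathbf E\,\|M_t-M_t^\circ\|_a\le4d\Delta\le\xi .
\tag{8}
$$

**Step 3: Estimating the residual.** Let $w$ be the current dictionary at cut $t$. Define $G,C$ from $w$ as $G_t,C_t$ were defined from $w_t$. Solving (3) separately for each prefix gives
$$
r=\chi\big(\langle b,w_{t+1}\rangle-\langle c,w\rangle\big),\qquad
b=(I+G_{t+1})^{-1/2}\beta_{t+1},\qquad
c=(I+G)^{-1}\,\mathbb E_t[C^\top b].
\tag{9}
$$
Note that $r$ vanishes where $\chi=0$, and that $\mathbb Er^2\le J(w)\le\mathbb Ef_{t+1}^2\le1$.

Take a fresh group with prefix $a$. For each token $\sigma$ with $p(\sigma\mid a)>0$, sum $Y_{t+1}$ over the continuations that start with $\sigma$, and divide by $Lp(\sigma\mid a)$. By (7), this estimates $\beta_{t+1}(a\sigma)$ with mean squared error at most $d/(Lp(\sigma\mid a))$. Project the estimate onto the unit ball to obtain $\hat\beta$, which does not increase the error. Then
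$$
\mathbf E\,\mathbb E_t|\hat\beta-\beta_{t+1}|^2\le d|\Sigma|/L\le\Delta^2 .
$$

Define $\hat b,\hat c,\hat r$ by inserting into (9) the vectors $\hat\beta$ and fresh $L$-sample estimates of $G,G_{t+1},C$. The expectation over the next token is computed exactly. We have $|b|,|\hat b|\le1$, so Lemma 2 gives
$$
\mathbf E\,\mathbb E_t|\hat b-b|\le2\Delta,\qquad
\mathbf E\,|\hat c-c|\le d\Delta+\Delta+2d\Delta\le4d\Delta .
$$
Dictionary vectors have length at most $\sqrt d$. Thus for every $a$,
$$
\mathbf E\sum_zp(z\mid a)\,|\hat r(a,z)-r(a,z)|\le\sqrt d\,(2+4d)\Delta\le\xi .
\tag{10}
$$

**Step 4: Progress in one round.** Define
$$
\|r\|_\square:=\max_{|u|,|v|\le1}\mathbb E[r\,u(a)v(z)].
$$
Condition on everything before the round, and fix a maximizing $u$. Put
$$
\mu(z):=\sum_ap(a,z)\,u(a)\,r(a,z),\qquad s(z):=\sum_ap(a,z)\,|r(a,z)| .
$$
Then $|\mu|\le s$, $\sum_zs(z)\le1$ and $\sum_z|\mu(z)|=\|r\|_\square$. The empirical versions of these functions are
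$$
\hat\mu(z):=\frac1m\sum_ju(a_j)\,\hat r(a_j,z)\,p(z\mid a_j),\qquad
\hat s(z):=\frac1m\sum_j|\hat r(a_j,z)|\,p(z\mid a_j).
$$
Apply Lemma 3 to $F=ur$ and to $F=|r|$, and use (10). This shows that $\sum_z|\hat\mu-\mu|$ and $\sum_z|\hat s-s|$ each have expectation at most $\sqrt{n/m}+\xi$.

Let $v:=\sum_ju(a_j)\,w'_j$. Then $|v|\le1$ and $\hat sv=\hat\mu$, including where $\hat s=0$. Hence $|sv-\mu|\le|s-\hat s|+|\hat\mu-\mu|$, and
$$
\mathbb E[ruv]=\sum_{z:\,s(z)>0}\Big(\frac{\mu^2}s+\frac\mu s\,(sv-\mu)\Big)
\ \ge\ \|r\|_\square^2-\sum_z|s-\hat s|-\sum_z|\hat\mu-\mu| .
\tag{11}
$$
Here we used $(\sum|\mu|)^2\le(\sum\mu^2/s)(\sum s)$.

To bound $\mathbb E[ruv]$ from above, let $\rho(a):=\mathbb E_t[r\,w']\in\mathbb R^m$. In (3), keep the old coefficients and give the new functions the coefficients $\rho/2$. Since $|w'|\le\sum_j|w'_j|\le1$ and $\chi r=r$,
$$
J(w,w')\le J(w)-\mathbb E|\rho|^2+\tfrac14\mathbb E|\rho|^2+\tfrac14\mathbb E|\rho|^2=J(w)-\tfrac12\mathbb E|\rho|^2 .
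$$
The vector $(u(a_j))_j$ has length at most $\sqrt m$, so
$$
\mathbb E[ruv]\le\sqrt m\,\mathbb E|\rho|\le\sqrt{2m\,\big(J(w)-J(w,w')\big)} .
\tag{12}
$$

**Step 5: The final residual is small.** For the analysis, run all $T$ rounds. Let $r^{(i)}$ and $J_i$ be the residual and the objective after $i$ rounds. By (11) and (12),
$$
\mathbf E\|r^{(i)}\|_\square^2\le2\sqrt{n/m}+2\xi+\mathbf E\sqrt{2m(J_i-J_{i+1})}.
$$
The decrements are non-negative and sum to at most $1$. The algorithm stops at a uniform $i\in\{0,\dots,T-1\}$, and padding with zeros does not change the residual. By concavity of the square root, the final residual $r_t$ satisfies
$$
\mathbf E\|r_t\|_\square^2\le2\sqrt{n/m}+2\xi+\sqrt{2m/T}\le\gamma^2 .
\tag{13}
$$

**Step 6: Summing over cuts.** By (1) and (9), the ridge fit $f_{t+1}-r_t$ equals $\langle\mathbb E_t[M_t^{\circ\top}\beta_{t+1}],e_t\rangle$. Therefore
$$
f_{t+1}-f_t=r_t+\big\langle\mathbb E_t[(M_t^\circ-M_t)^\top\beta_{t+1}],\,e_t\big\rangle .
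$$
Let $g\in\mathcal G_1$. Definition 1 gives $\mathbb E[r_tg]\le\|r_t\|_\square$, and $|g|\le1$ on the support of $p$. By (6), (8) and $\mathbb E_t[e_te_t^\top]\preceq I$, the second term has expected $L^1(p)$ norm at most $\xi$. Also $\mathbb E[f_0g]\le|\beta_0|$. Summing over $t$ and using (13),
$$
\mathbb E[fg]\le\mathbf E|\beta_0|+N(\gamma+\xi).
$$

Let $\hat\beta_0$ be the average of $Y_0$ over $L$ fresh examples. Set $\theta=\hat\beta_0/|\hat\beta_0|$, or $\theta=0$ if $\hat\beta_0=0$. By (7), $\mathbf E|\hat\beta_0-\beta_0|\le\sqrt{d/L}\le\xi$. Moreover,
$$
\mathbb E[f\varphi]=\langle\theta,\beta_0\rangle\ge|\beta_0|-2|\hat\beta_0-\beta_0| .
$$
The total expected loss is at most $N\gamma+(N+2)\xi\le2N\gamma=\zeta$.

**Step 7: Running time.** For each group we store its prefix, the vector $\hat c$, and the vectors $\hat b$, one per token. To evaluate $w_t$ at a suffix $(\sigma,z')$, evaluate $w_{t+1}(z')$ *once*, and then compute the blocks of $w_t$ in the order they were appended. By (9), each block requires $m$ evaluations of the mask, $m$ conditional probabilities, and inner products with values already computed.

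The cost is therefore additive over cuts, hence polynomial. Each $M_t$ requires polynomially many dictionary evaluations. None of these computations refers to $\psi$ or to labels. ∎

### A.5 Proof of Theorem 2

Draw a mask of size $n=\lceil4N^2e^k/\epsilon^2\rceil$. Lemma 1 gives item 1. We now condition on the mask.

Let $\tilde\ell(s,y):=\frac1{2\epsilon}\int_{-\epsilon}^{\epsilon}\ell(s+u,y)\,du$. This loss is convex, and $\ell\le\tilde\ell\le\ell+\epsilon/2$. Its derivative
$$
\tilde\ell'(s,y)=\frac{\ell(s+\epsilon,y)-\ell(s-\epsilon,y)}{2\epsilon}
$$
lies in $[-1,1]$ and is $(1/\epsilon)$-Lipschitz. Put $\mathcal L(h):=\mathbb E[\chi\,\tilde\ell(h(x),y)]$.

Set $\zeta=\epsilon/(6B)$, $\lambda=\epsilon^2/(12B^2)$ and $h_0=0$. Given $h_i$, apply Theorem 1 with fresh samples to $\psi(x,y)=-\tilde\ell'(h_i(x),y)$. Call the target $f^{(i)}$ and the output $\varphi_i$, and let
$$
h_{i+1}:=(1-\lambda)h_i+\lambda B\varphi_i .
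$$
Then $\mathbb Eh_i^2\le B^2$ for all $i$. Smoothness gives
$$
\mathcal L(h_{i+1})\le\mathcal L(h_i)-\lambda\,\mathbb E\big[f^{(i)}(B\varphi_i-h_i)\big]+2\lambda^2B^2/\epsilon .
$$

Fix $g\in\mathcal G_B$. Convexity gives $\mathbb E[f^{(i)}(g-h_i)]\ge\mathcal L(h_i)-\mathcal L(g)$. Applying Theorem 1 to $g/B$, the gap $D_i:=\mathbf E\mathcal L(h_i)-\mathcal L(g)$ satisfies
$$
D_{i+1}\le(1-\lambda)D_i+\lambda B\zeta+2\lambda^2B^2/\epsilon=(1-\lambda)D_i+\lambda\epsilon/3 .
$$
Since $D_0\le B$, the gap is at most $\epsilon/2$ after $\lceil\lambda^{-1}\ln(6B/\epsilon)\rceil$ iterations. Let $h$ be the last iterate. Passing from $\tilde\ell$ to $\ell$ proves item 2. Each $\varphi_i$ is evaluated without reference to earlier iterates, so the total time is polynomial.

For (4), use the hinge loss $\ell(s,y)=\max\{0,1-ys\}$. Draw $\vartheta$ uniformly from $[-1,1]$ and set $H:=\mathrm{sign}(\chi h-\vartheta)$, where $\chi h=0$ outside the mask. At $(x,y)$, the probability of a mistake is
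$$
\tfrac12\big(1-y\,\mathrm{clip}_{[-1,1]}(\chi h)\big).
$$
This equals $1/2$ if $\chi(x)=0$, and is at most $\ell(h(x),y)/2$ otherwise. For $\{\pm1\}$-valued $g$ we have $\ell(g(x),y)=2\cdot\mathbf 1[g(x)\ne y]$. Items 1 and 2 now give
$$
\mathbf E\,\mathrm{err}(H)\le\mathrm{err}(g)+\tfrac\epsilon2+\tfrac12(\tau_p(k)+\epsilon). \qquad\blacksquare
$$

### A.6 Proof of Theorem 3

In both parts, $p$ is a mixture that gives weight $1-\tau$ to the all-zero string and weight $\tau$ to a hard component. Taking $\alpha_t,\nu_t$ to be point masses at zero shows that $\tau_p(0)\le\tau$.

**Item 1.** Let the hard component be uniform on the strings $(w,w,0,\dots,0)$ with $w\in\{0,1\}^K$. If $t\le K$ the suffix determines $w$, and if $t\ge K$ the prefix does. So on the support, any labeling depends on only one side of each cut, and is $1$-local.

Choose the labels independently and uniformly. The learner errs with probability $1/2$ at each point whose label it has not seen. Its average error is thus at least $\frac\tau2(1-Q2^{-K})$, and some labeling attains this.

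**Item 2.** Let $K=\lfloor\sqrt N\rfloor$ and $S=N^{c+1}$. Take pairs $(A_s,b_s)$ for $s=1,\dots,S$, with $A_s\in\{0,1\}^{\lfloor K/2\rfloor}$. Divide the first $K^2$ positions into $K$ blocks of length $K$.

Let $x^{(s,j)}$ be zero outside block $j$. In block $j$ it holds the $\lceil K/2\rceil$-bit binary code of $s$, followed by $A_s$. The code fits for large $N$. The hard component is uniform on these strings, so the support has size at most $1+KS\le N^{c+2}$. Label $x^{(s,j)}$ by $(-1)^{b_s}$ and all other strings by $+1$. Note that $p$ does not depend on the bits $b_s$.

Consider the following polynomial-size test. Build this labeled distribution from the pairs, run the learner, and report whether its classifier errs at $x^{(s,j)}$ for uniform $(s,j)$.

Suppose first that the $b_s$ are uniform. The learner sees at most $N^c$ of them, so the test reports an error with probability at least $\frac12(1-1/N)$. By the LPN assumption, it reports an error with probability at least $\frac12-o(1)$ on noisy parity samples too. On those samples, the learner's expected error under $p$ is at least $\tau/2-o(1)$.

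For the secret $\omega$, let $g$ be the parity that applies $\omega$ to the second part of every block. It is computed by a recurrent network with two states and position-dependent transitions. Its expected error is $\tau\eta$. Hence for some outcome of the samples, the learner's expected excess error over $g$ is at least $\tau(\frac12-\eta)-o(1)$.

It remains to bound the Shannon information. Fix a cut. Let $Z$ record whether a non-zero block lies entirely before the cut, straddles it, or neither. In the straddling case, which has probability at most $1/K$, let $Z$ also record $s$. Given $Z$, at least one side of the cut is constant. Therefore, for large $N$,
$$
I(x_{\le t};x_{>t})\le \mathrm{Entropy}(Z)\le\ln3+\frac{\ln S}K\le2 . \qquad\blacksquare
$$
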